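# Lower Bounds for Computing Start-Independent Certificates of Infeasibility in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen showed that a Farkas certificate for an infeasible linear program with $m$ rows and $n$ columns can be turned into a basis certificate in at most $m$ pivots. The result depends on the starting certificate. We show that removing this dependence is expensive, whichever rule selects the reported certificate.

Given a precomputed table of polynomial size, any start-independent conversion procedure solves every feasible system of linear inequalities of a given size. It needs at most eight expected calls, on problems of about twice the dimensions.

Procedures whose output retains at most $s$ bits of information about the start, such as those with at most $2^s$ possible outputs per problem, are hard to parallelize. In an algebraic model without bit operations, with polynomially many sign tests of polynomial degree per round, they need $\Omega(m/(s+1))$ rounds when $n\ge m^2$. This bound is unconditional. If bit operations are allowed and $s=O(m^{1-\varepsilon})$, then polynomial size and polylogarithmic depth are impossible unless $\mathrm P\subseteq\mathrm{NC/poly}$. All results hold even if the starting certificate satisfies every inequality strictly.

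**Keywords:** linear programming, infeasibility, basis identification, reproducibility, parallel complexity

## 1. Introduction

An infeasible linear program (LP) usually has many certificates of infeasibility. Two solvers may report different ones, and so may one solver with two different phase 1 problems. The choice has consequences, because the certificate determines which constraints the user is told to inspect and which columns are generated next.

Andersen [2] gave a common form for the report. He defined basis certificates and showed that any Farkas certificate can be converted into one in at most $m$ pivots. One of his reasons was that software could then report a well defined certificate regardless of how infeasibility was detected. His procedure settles the form of the answer, but the answer still depends on the certificate from which it starts.

Can the answer be made to depend on the LP alone? One way is to discard the given certificate and solve the problem again by a fixed method. According to recent preprints this takes strongly polynomial time, although with a very large exponent; see [19], which builds on an algorithm announced by OpenAI. The question is whether the given certificate permits anything cheaper.

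For a prescribed rule, such as reporting a lexicographically optimal certificate, hardness is to be expected because the rule contains an optimization problem. However, the designer may choose any rule and may tailor it to the algorithm. We prove three results that apply to every rule. They also apply to procedures that only reduce the dependence on the start. We say that a procedure has *memory* at most $s$ if its output carries at most $s$ bits of information about the starting certificate. Start-independence is the case $s=0$, whereas every procedure that returns basis certificates has memory at most $m\log n$.

1. A start-independent procedure finds a solution of any feasible integer system of $k$ inequalities in $d$ unknowns of rank $d$. It needs at most eight expected calls on LPs with $2d+3$ rows and $2k+4$ columns, and one purification. The reduction uses a polynomial-size table that depends only on the procedure, the dimensions, and a bound on the entries. For a batch of $K$ systems, $O(\log 2K)$ expected calls to an ordinary solver replace the table.

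2. Suppose a procedure of memory $s$ works in $t$ rounds, each testing the signs of at most $p$ polynomials of degree at most $D$ in the input, where $p\ge n$ and $D\ge2$. Then, with no unproved hypothesis,
$$(s+1)\,t\,\log(pD)=\Omega\big(m\log(2n/m)\big).$$

3. A procedure of memory $O(m^{1-\varepsilon})$ has no Boolean circuits of polynomial size and polylogarithmic depth unless $\mathrm P\subseteq\mathrm{NC/poly}$. If pseudorandom functions exist in NC, then uniform circuits of this kind would give $\mathrm P\subseteq\mathrm{RNC}$.

The closest earlier hardness result is due to Megiddo [16]. He showed that computing an optimal basis from a primal optimal solution alone is as hard as linear programming, with respect to strongly polynomial time. There the output must contain a dual solution that the input lacks. In our problem the input is already a correct answer. Goemans, Goldwasser and Holden [11] showed that a canonical LP solution can be verified efficiently when a prover supplies it, which does not address how to obtain it from another solution.

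Our reduction places solved and unsolved problems side by side, so that a procedure that forgets its start must sometimes solve an unsolved one. This idea is borrowed. It underlies the work of Feige and Shamir [10] on witness indistinguishability and the selectivity arguments in [7, 12, 13]. Maps from many witnesses to few proofs are studied in cryptography [6], and the use of many instances against an information bound follows work on instance compression [9]. For the second result we also use the parametric method of Mulmuley [17]. What we add is a realization of the idea within strictly feasible Farkas certificates, and the resulting trade-off between memory and parallel time.

Section 2 contains the definitions. Section 3 gives the reduction and proves the three results for primal infeasible LPs. Section 4 transfers them to dual infeasible and solvable LPs. Section 5 discusses their limits, and Section 6 concludes.

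## 2. Notation and theory

We consider the constraints
$$Ax=b,\quad x\ge0, \tag{P}$$
where $A\in Z^{m\times n}$ has rank $m$ and $b\in Z^m$. The vector of all ones is denoted $e$, and $\log$ is the binary logarithm. A *certificate* for (P) is a rational vector $y$ with
$$A^Ty\le0,\quad b^Ty>0. \tag{1}$$
It is *strict* if $A^Ty<0$. A *basis certificate* in the sense of [2] is a certificate of the form $-B^{-T}e_i$, where $B$ is a basis matrix and $e_i$ is a unit vector.

**Definition 2.1.** A *converter* is a procedure, possibly randomized, that receives $A$, $b$ and a strict certificate, and returns a certificate. It has *memory at most $s$* on an LP if, for every random strict certificate $Y$ taking finitely many values, the mutual information between $Y$ and the output is at most $s$ bits.

A converter with at most $2^s$ possible outputs on an LP has memory at most $s$ there. Since there are at most $n^m$ basis certificates, a converter that returns one has memory at most $m\log n$. Memory zero means that the distribution of the output is the same for all starts. We then call the converter *start-independent*.

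A converter need only accept strict certificates, and it need not return a basis certificate. Both conventions strengthen the lower bounds.

**Definition 2.2.** A converter *works in $t$ rounds with width $p$ and degree $D$* if, once the dimensions and its random choices are fixed, it is described by a tree of depth at most $t$ of the following kind.

a. An inner node holds at most $p$ real polynomials of degree at most $D$ in the entries of $(A,b,y)$. Their signs determine the next node.

b. A leaf gives each entry of the output as a quotient of two such polynomials.

Evaluating the polynomials and choosing the next tests are free in this model. One round can therefore perform polynomially many ratio tests in unrelated bases. The procedure in [2, Algorithm 3.1] works in $O(m)$ rounds with width $O(n^2)$ and degree $O(m)$, since Cramer's rule gives each of its iterates in terms of the input. The model does not allow rounding or direct access to the digits of a number.

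For $U\ge2$, let $\mathcal S(k,d,U)$ be the finite set of systems
$$Gz\le h,\qquad G\in Z^{k\times d},\quad h\in Z^k,\quad \operatorname{rank}(G)=d,$$
whose entries are at most $U$ in absolute value. Solving feasible systems of this kind includes solving LPs, through the optimality conditions. The rank condition can be met by writing each free variable as a difference of nonnegative ones. Throughout,
$$\Delta:=((d+1)U)^{d+1}.$$
We need a standard rounding fact.

**Lemma 2.1.** *Let $G$ be an integer $k\times d$ matrix of rank $d$ with entries bounded by $U$, and let $h$ be any integer vector. If $G\tilde z\le h+e/(2\Delta)$, then $Gz\le h$ is feasible, and a solution can be computed from $\tilde z$ in $O(kd^2)$ arithmetic operations.*

**Proof:** The polyhedron $\{(z,\eta):Gz-\eta e\le h,\ \eta\ge0\}$ is pointed and contains $(\tilde z,1/(2\Delta))$. At a point that is not a vertex, choose a line along which all tight constraints stay tight. In at least one of its directions $\eta$ does not increase and a further constraint becomes tight. At most $d+1$ such moves lead to a vertex with $\eta\le1/(2\Delta)$, at a total cost of $O(kd^2)$ operations. By Cramer's rule this $\eta$ has denominator at most $(d+1)!\,U^{d+1}\le\Delta$. Hence $\eta=0$. □

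## 3. Primal infeasible linear programs

We first combine several systems into one infeasible LP. Fix an integer $r\ge1$. A *slot* is a pair $(i,a)$ with $i\in\{1,\ldots,r\}$ and $a\in\{0,1\}$. Place a system $G_{ia}z\le h_{ia}$ from $\mathcal S(k,d,U)$ in each slot. These systems need not be feasible.

Let $y$ consist of a scalar $\tau$ and, for each slot, a vector $z_{ia}\in R^d$ and a scalar $\tau_{ia}$. Define $A$ and $b$ by requiring that $b^Ty=\tau$ and that $A^Ty\le0$ reads
$$
\begin{aligned}
G_{ia}z_{ia}-\tau_{ia}h_{ia}-\tau e&\le0 &&\text{for all }(i,a),\\
-\tau_{ia}-\tau&\le0 &&\text{for all }(i,a),\\
4\Delta\tau-\tau_{i0}-\tau_{i1}&\le0 &&\text{for all }i,\\
-\tau&\le0.
\end{aligned}\tag{2}
$$
This is a relaxed form of the disjunctive formulation of Balas [3]. We call the resulting problem (P) the *combined LP*. It has
$$M=2r(d+1)+1\ \text{ rows}\qquad\text{and}\qquad N=2r(k+1)+r+1\ \text{ columns}. \tag{3}$$
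If $A^Ty=0$, then the fourth, second and first lines of (2) give in turn $\tau=0$, $\tau_{ia}=0$ and $z_{ia}=0$. Thus $A$ has rank $M$.

We say that a certificate *selects* the slot $(i,0)$ if $\tau_{i0}\ge\tau_{i1}$, and the slot $(i,1)$ otherwise. In a selected slot we have $\tau_{ia}\ge2\Delta\tau>0$, and therefore
$$G_{ia}\,(z_{ia}/\tau_{ia})\le h_{ia}+e/(2\Delta). \tag{4}$$
By Lemma 2.1, the system in a selected slot is feasible and the certificate yields a solution of it.

Conversely, let $\sigma\in\{0,1\}^r$, and suppose that for each $i$ a rational solution $z_i^*$ of the system in slot $(i,\sigma_i)$ is known. Define $y^\sigma$ by
$$\tau=1,\qquad(z_{i\sigma_i},\tau_{i\sigma_i})=5\Delta\,(z_i^*,1),\qquad(z_{i,1-\sigma_i},\tau_{i,1-\sigma_i})=0. \tag{5}$$
Every inequality in (2) holds strictly. Hence $y^\sigma$ is a strict certificate, whatever the other $r$ slots contain.

**Definition 3.1.** A *key* for a converter consists of

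- a vector $\sigma\in\{0,1\}^r$ and an index $i$;
- a system for every slot except the *vacant* slot $(i,1-\sigma_i)$;
- solutions of the systems in the slots $(1,\sigma_1),\ldots,(r,\sigma_r)$;
- an outcome of the random choices of the converter.

To *apply* the key to a system $S$, put $S$ in the vacant slot and run the converter on the combined LP from $y^\sigma$. The key *opens* $S$ if the output selects the vacant slot.

Thus an infeasible system is never opened, and opening a feasible system produces a solution of it. The next lemma shows that a converter of small memory has to open many systems.

Let $\mu$ be a distribution on finitely many pairs $(S,z)$, where $S\in\mathcal S(k,d,U)$ and $z$ is a rational solution of $S$. A *$\mu$-random key* is formed from independent choices. The vector $\sigma$ and the index $i$ are uniform, each nonvacant slot receives a sample from $\mu$, and the random choices of the converter have their usual distribution.

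**Lemma 3.1.** *Suppose the converter has memory at most $r/6$ on LPs of the size* (3). *Then a $\mu$-random key opens an independent sample from $\mu$ with probability at least $1/4$.*

**Proof:** Fill all $2r$ slots with independent samples from $\mu$, and condition on these samples. The combined LP is now fixed, and it has the $2^r$ distinct strict certificates $y^\sigma$. Choose $\sigma$ uniformly and run the converter from $y^\sigma$. Let $(i,\sigma_i')$, for $i=1,\ldots,r$, be the slots selected by the output. Put
$$\phi=\frac1r\sum_{i=1}^r\Pr[\sigma_i'\ne\sigma_i].$$
Write $H$ for entropy and $H_2$ for the binary entropy function. The vector $\sigma'$ is a function of the output, so the memory bound gives $H(\sigma\mid\sigma')\ge r-r/6$. By subadditivity and concavity,
$$\frac{5r}6\le H(\sigma\oplus\sigma'\mid\sigma')\le\sum_{i=1}^rH(\sigma_i\oplus\sigma_i')\le rH_2(\phi).$$
Since $H_2(1/4)<0.82<5/6$, we obtain $\phi>1/4$.

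Now remove the conditioning and choose $i$ uniformly. Deleting the sample in slot $(i,1-\sigma_i)$ leaves a $\mu$-random key. The deleted sample has distribution $\mu$ and is independent of that key. The key opens it exactly when $\sigma_i'\ne\sigma_i$. □

### 3.1. Solving inequalities with a converter

Lemma 3.1 leads directly to a method for solving many feasible systems. Only a few of them are passed to an ordinary deterministic LP solver.

**Algorithm 3.1.**

1. *procedure batch-solve* $(\mathcal R)$
2. *Assumption:* $\mathcal R$ is a set of feasible systems in $\mathcal S(k,d,U)$.
3. *while* $\mathcal R\ne\emptyset$ *do*
4. $\quad$ Choose $\sigma$ and $i$ uniformly.
5. $\quad$ Fill the nonvacant slots with independent uniform samples from $\mathcal R$.
6. $\quad$ Complete a key by calling the solver on the slots $(1,\sigma_1),\ldots,(r,\sigma_r)$ and drawing the random choices of the converter.
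7. $\quad$ Apply the key to every system in $\mathcal R$.
8. $\quad$ Solve the opened systems by Lemma 2.1 and remove them from $\mathcal R$.
9. *end while*

Let $K$ be the initial size of $\mathcal R$. In each iteration Lemma 3.1 applies to the uniform distribution on the remaining systems, paired with the solutions that the solver would return. Hence the expected size of $\mathcal R$ after $q$ iterations is at most $K(3/4)^q$. It follows that the expected number of calls to the converter is at most $4K$. The expected number of iterations is at most
$$\sum_{q\ge0}\min\{1,K(3/4)^q\}=O(\log 2K).$$

The keys can also be chosen once and for all. Let $\mathcal F$ be the set of feasible systems in $\mathcal S(k,d,U)$, and pair each of them with one of its vertices. By Lemma 3.1, for every distribution on $\mathcal F$ some key opens a set of probability at least $1/4$. As $\mathcal F$ has only finitely many subsets, the minimax theorem gives a distribution on keys under which *each* member of $\mathcal F$ is opened with probability at least $1/4$.

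Draw $g=\lceil32\ln(2|\mathcal F|)\rceil$ keys independently from this distribution. By Hoeffding's inequality, a fixed member of $\mathcal F$ is opened by fewer than $g/8$ of them with probability at most $\exp(-g/32)\le1/(2|\mathcal F|)$. So for some draw this happens to no member. Finally, $|\mathcal F|\le(2U+1)^{k(d+1)}$. We have proved the following.

**Theorem 3.1.** *Suppose a converter has memory at most $r/6$ on LPs of the size* (3).

a. *There is a table of $O(kd\log U)$ keys such that every feasible system in $\mathcal S(k,d,U)$ is opened by at least one eighth of them. Trying random keys from the table solves the system with at most eight expected calls to the converter and one application of Lemma* 2.1.

b. *Without a table, Algorithm* 3.1 *solves any $K$ feasible systems in $\mathcal S(k,d,U)$ with at most $4K$ expected calls to the converter, $O(r\log 2K)$ expected calls to an LP solver, and $K$ applications of Lemma* 2.1.

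*For a start-independent converter one may take $r=1$, so that all calls concern LPs with $2d+3$ rows and $2k+4$ columns.*

The procedure of [2] can be carried out in $O(m^2n)$ arithmetic operations. A start-independent converter with the same cost would, given the table, solve feasible systems in $O(kd^2)$ expected arithmetic operations. For comparison, the strongly polynomial bound in [19], which uses no table, is $O(dk^2+k^{50})$.

### 3.2. A lower bound on the number of rounds

Next we apply Lemma 3.1 to a family of systems indexed by an integer $j$. The data depend polynomially on $j$, but a solution exposes a digit expansion of $j$. As in [17], a shallow algebraic computation cannot distinguish that many values of one parameter. The family is a variant of the sawtooth representation of the square function [21], and is related to the polytopes with large shadows in [1].

Fix integers $\beta\ge3$ and $\ell\ge3$, and put $w_q=\beta^{\ell-1-q}$ for $0\le q<\ell$. Let
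$$T=\operatorname{conv}\{(\xi,\ \xi^2,\ \xi\bmod2):\xi=0,1,\ldots,\beta\}.$$
The first four of these points are affinely independent. Hence $T$ is a three-dimensional polytope, and by Euler's formula it has at most $2\beta-2$ facets.

For an integer $j$ with $0\le j<\beta^\ell$, let $S_j$ be the following system in the unknowns $u_0,v_0,\ldots,u_\ell,v_\ell$:
$$
\begin{gathered}
u_0=j,\qquad v_0=j^2,\qquad v_\ell=u_\ell,\\
\left(\frac{u_q}{w_q},\ \frac{v_q-v_{q+1}+w_qu_{q+1}}{w_q^2},\ \frac{u_{q+1}}{w_q}\right)\in T,\qquad0\le q<\ell.
\end{gathered}\tag{6}
$$
After clearing denominators this is an integer system $Gz\le h(j)$ with $d=2\ell+2$ unknowns and $k\le\ell(2\beta-2)+6\le2\beta\ell$ inequalities. The matrix $G$ does not depend on $j$, and $h(j)$ has degree two in $j$.

**Lemma 3.2.** *The system $S_j$ has exactly one solution, and this solution is integral. Its digits $\xi_q=\lfloor u_q/w_q\rfloor\in\{0,\ldots,\beta\}$, for $0\le q<\ell$, determine $j$.*

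**Proof:** The $q$th membership condition says that its three entries equal $E X$, $E X^2$ and $E\bar X$ for some random variable $X$ on $\{0,\ldots,\beta\}$, where $\bar X=X\bmod2$. Given the first and third of these equations, the second is equivalent to
$$v_q-u_q^2=v_{q+1}-u_{q+1}^2+w_q^2(\operatorname{Var}X-\operatorname{Var}\bar X). \tag{7}$$
If $X'$ is an independent copy of $X$, then
$$\operatorname{Var}X-\operatorname{Var}\bar X=\tfrac12E\big[(X-X')^2-(\bar X-\bar X')^2\big]\ge0.$$
Equality holds exactly when $X$ is supported on at most two consecutive integers.

Consider any solution. Since $w_{\ell-1}=1$, we have $0\le u_\ell\le1$, so $v_\ell-u_\ell^2\ge0$. Also $v_0-u_0^2=0$. Summing (7) over $q$ shows that all the variance differences vanish and that $v_q=u_q^2$ for every $q$. Each $X$ is therefore supported on at most two consecutive integers. Consequently $u_{q+1}$ is the distance from $u_q$ to the nearest even multiple of $w_q$. This determines the solution and shows that it is integral.

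Conversely, define $u_q$ by this recursion and put $v_q=u_q^2$. Then $0\le u_q\le\beta w_q$ for $q<\ell$, and $u_\ell\in\{0,1\}$. Take $X$ with mean $u_q/w_q$ and supported on at most two consecutive integers. Then $E\bar X=u_{q+1}/w_q$ and (7) holds. Hence (6) is satisfied.

Finally, $u_{\ell-1}=\xi_{\ell-1}$. For smaller $q$ we have $u_q=\xi_qw_q+u_{q+1}$ if $\xi_q$ is even, and $u_q=(\xi_q+1)w_q-u_{q+1}$ if $\xi_q$ is odd. So the digits determine $u_0=j$. □

Uniqueness implies that $G$ has rank $d$. Choose $U\ge2$ so that all the $S_j$ lie in $\mathcal S(k,d,U)$.

The digits can also be read from an approximate solution. Suppose $G\tilde z\le h(j)+e/(2\Delta)$, and let $u_q^*$ denote the exact values. Then $|\tilde u_q-u_q^*|<1/2$. Indeed, otherwise $\tilde z$ satisfies one of the inequalities $2u_q\ge2u_q^*+1$ and $2u_q\le2u_q^*-1$. Appending that inequality and applying Lemma 2.1 would give a second solution of $S_j$. It follows that the signs of the $\beta\ell$ numbers
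$$\tilde u_q-\xi w_q+\tfrac12,\qquad0\le q<\ell,\quad1\le\xi\le\beta, \tag{8}$$
determine the digits, and hence $j$.

Now let $n\ge m$. Consider a converter that, on all LPs with at most $m$ rows and at most $n$ columns, has memory at most $s$ and works in $t\ge1$ rounds with width $p\ge n$ and degree $D\ge2$. Put
$$r=\max\{1,\lceil6s\rceil\},\qquad\ell=\lfloor m/(20r)\rfloor,\qquad\beta=\max\{3,\lfloor n/m\rfloor\}.$$
Note that $r\le6(s+1)$, that $\beta m\le3n$, and that $\beta^2\ge2n/m$.

Assume first that $\ell\ge4$. The dimensions (3) then satisfy
$$M\le6r\ell\le m\qquad\text{and}\qquad N\le5r\beta\ell\le n.$$
Apply Lemma 3.1 to the uniform distribution on the systems $S_j$. By averaging, some fixed key opens $S_j$ for at least $\beta^\ell/4$ values of $j$. We bound the number of these values from above.

When this key is applied to $S_j$, the random choices and the starting certificate are fixed. The entries of the combined LP are polynomials of degree at most two in $j$. Every test therefore becomes a polynomial of degree at most $2D$ in $j$.

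Nonzero univariate polynomials whose degrees sum to $\Lambda$ have at most $2\Lambda+1$ sign vectors on the real line. Identically zero polynomials do not affect this count. Hence at most $4pD+1$ children of any node are reached as $j$ varies, and at most $(4pD+1)^t$ leaves are reached.

Fix one leaf. For each opened $S_j$ that reaches it, the quotient $\tilde z=z_{ia}/\tau_{ia}$ in the vacant slot satisfies (4). At this leaf each number (8) is a fixed quotient of two polynomials of degree at most $4D$ in $j$. These numerators and denominators have at most $16\beta\ell D+1$ sign vectors. Different opened systems give different sign vectors, because the signs of (8) determine $j$. Since $\beta\ell\le n\le p$, we conclude that
$$\beta^\ell/4\le(4pD+1)^t(16\beta\ell D+1)\le(17pD)^{t+1}.$$
Taking logarithms gives $\ell\log\beta=O(t\log(pD))$. Here $\ell\ge m/(240(s+1))$ and $\log\beta\ge\frac12\log(2n/m)$.

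If instead $\ell<4$, then $m<480(s+1)$, while $t\log(pD)\ge\log(2n/m)$. In both cases we obtain the following bound.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $p\ge n\ge m$, $D\ge2$ and $t\ge1$. Suppose that, on all LPs with at most $m$ rows and at most $n$ columns, a converter has memory at most $s$ and works in $t$ rounds with width $p$ and degree $D$. Then*
$$(s+1)\,t\,\log(pD)\ge c_0\,m\log(2n/m).$$

If $n\ge m^2$ and $p$ and $D$ are polynomial in $n$, this gives $t=\Omega(m/(s+1))$. A start-independent converter then needs $\Omega(m)$ rounds. A converter that works in $t=o(m)$ rounds has $2^{\Omega(m/t)}$ different outputs on some single LP.

The theorem also covers parallel machines that use $+,-,\times,/$ and comparisons, but no bit operations, with no restriction on degree. After $t$ steps every computed number is a quotient of polynomials of degree at most $2^t$. Take $n=2m$ and $D=2^t$. With polynomially many processors and memory $O(m^{1-\varepsilon})$, where $0<\varepsilon\le1$, such a machine needs $\Omega(m^{\varepsilon/2})$ steps.

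### 3.3. Converters that use bit operations

The systems $S_j$ are easy for a machine that can read digits. For such machines we use the familiar encoding of a circuit by inequalities, by which linear programming is P-hard; see [8] for the original hardness result.

Let $C$ be a circuit of NAND gates with $d$ wires, and let $x$ be an input to it. The system $S(C,x)$ has an unknown $0\le z_a\le1$ for each wire $a$. It fixes the input wires to $x$ and requires the output wire to be at least one. For a gate with inputs $a,a'$ and output $c$ it contains
$$z_c\ge1-z_a,\qquad z_c\ge1-z_{a'},\qquad z_c\le2-z_a-z_{a'}.$$
By induction, every unknown must equal the value of its wire. Hence $S(C,x)$ is feasible exactly when $C(x)=1$. It belongs to $\mathcal S(k,d,2)$ with $k=O(d)$.

Suppose a converter has memory at most $\kappa m^{1-\varepsilon}$ on LPs with $m$ rows, for constants $\kappa\ge1$ and $0<\varepsilon\le1$. Suppose also that it is computed by randomized Boolean circuits whose size is polynomial, and whose depth is polylogarithmic, in the input length.

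Let $r$ be the least power of two that is at least $(18\kappa(d+1))^{1/\varepsilon}$. Since $M\le3r(d+1)$, we have $\kappa M^{1-\varepsilon}\le r/6$. Theorem 3.1a therefore supplies a table, and this table has polynomial encoding length. Now $C(x)=1$ exactly when some key in the table opens $S(C,x)$. All the keys can be applied in parallel, and deciding whether one opens the system takes a single comparison. Thus $\mathrm P\subseteq\mathrm{NC/poly}$.

A cryptographic assumption removes the table. Assume that the circuits for the converter are uniform. Assume also that uniform NC contains a pseudorandom function $F$ that is secure against circuits of polynomial size; see [18] for candidates. We use Yao's garbled circuits [4, 15, 20], which were related to parallel time in [5].

Each wire $a$ receives a random mask bit $\pi_a$ and two random seeds $K_a^0,K_a^1$ of length $d$. A gate $g$ with inputs $a,a'$ and output $c$ receives four rows, indexed by $(\alpha,\alpha')\in\{0,1\}^2$. This row is
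$$F(K_a^\alpha;g,\alpha,\alpha',0)\oplus F(K_{a'}^{\alpha'};g,\alpha,\alpha',1)\oplus(K_c^\gamma,\gamma),$$
where $\gamma=\mathrm{NAND}(\alpha\oplus\pi_a,\alpha'\oplus\pi_{a'})\oplus\pi_c$. The *active label* of a wire with value $x_a$ is $(K_a^\alpha,\alpha)$ with $\alpha=x_a\oplus\pi_a$.

The garbling $\Gamma$ consists of all the rows, the active labels of the input wires, and the mask of the output wire. It can be generated in randomized NC. An evaluation circuit $C'$ recovers the active labels gate by gate, using one NC subcircuit per gate, and returns $C'(\Gamma)=C(x)$.

A *simulated* garbling $\Gamma'$ is generated without $x$. Choose one uniformly random active label for each wire. Form the active row of each gate as above, and make the other three rows uniformly random. Set the output mask so that $C'(\Gamma')=1$.

If $C(x)=1$, then $\Gamma$ and $\Gamma'$ are computationally indistinguishable. To see this, pass through the wires in topological order and replace $F$ under each inactive seed by a random function. Each replacement is justified because the inactive rows containing that seed have already become uniform. At the end all inactive rows are uniform, and the distribution is that of $\Gamma'$.

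The simulator knows every active label, so it can evaluate all the subcircuits of $C'$ in parallel. It can therefore sample the system $S(C',\Gamma')$ together with its solution in randomized NC. Let $\mu$ be the distribution of this pair, and choose $r$ as above for the circuit $C'$. Apply a $\mu$-random key to $S(C',\Gamma)$. If $C(x)=0$, the system is infeasible and is never opened. If $C(x)=1$, then Lemma 3.1 and indistinguishability show that it is opened with probability at least $1/4-o(1)$. This is an RNC algorithm for evaluating $C$, and the proof of the following theorem is complete.

**Theorem 3.3.** *Let $0<\varepsilon\le1$. Suppose a converter has memory $O(m^{1-\varepsilon})$ on LPs with $m$ rows, and is computed by randomized Boolean circuits of polynomial size and polylogarithmic depth.*

a. *Then $\mathrm P\subseteq\mathrm{NC/poly}$.*

b. *If in addition the circuits are uniform and a pseudorandom function as above exists, then $\mathrm P\subseteq\mathrm{RNC}$.*

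*The assumptions on the converter are needed only for LPs with $n=O(m)$.*

## 4. Dual infeasible and solvable linear programs

The other two possible outcomes of an LP reduce to the case already treated. Consider minimizing $\bar c^Tx$ subject to $\bar Ax=\bar b$ and $x\ge0$.

A *dual converter* receives a vector $x>0$ with $\bar Ax=0$ and $\bar c^Tx<0$. It returns a nonnegative vector satisfying the same two conditions, for example one given by a basis certificate of dual infeasibility [2, Definition 4.1].

An *optimal converter* receives a strictly complementary pair of optimal solutions. It returns a primal optimal solution, for example a basic one as in [16]. Memory and rounds are defined as in Section 2.

Given an infeasible problem (P) with $M$ rows and $N$ columns, put
$$\bar A=[\,A^T,\ -A^T,\ I\,],\qquad\bar c=(-b;\ b;\ 0).$$
For a strict certificate $y$, let $f_i=y_i^2+1$ and
$$x(y)=(y+f;\ f;\ -A^Ty).$$
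Then $x(y)>0$, $\bar Ax(y)=0$ and $\bar c^Tx(y)=-b^Ty<0$. Conversely, if $(x';x'';x''')$ is any certificate of dual infeasibility, then $x'-x''$ satisfies (1). Hence a dual converter yields a converter for (P).

For an optimal converter, use the zero objective and the constraints
$$\bar Ax=0,\qquad\bar c^Tx=-1,\qquad x\ge0.$$
The point $x(y)/b^Ty$ and the zero dual solution form a strictly complementary optimal pair. Every optimal solution again yields a certificate for (P).

In both cases the new LP has full row rank, at most $N+1$ rows, and at most $3N$ columns. By the data processing inequality, the memory bound is preserved. The transformations are in NC. In the model of Definition 2.2 they add no rounds and no tests, and they multiply the degree by at most a constant, once powers of the positive denominator $b^Ty$ are cleared. Applying the results of Section 3, with both dimensions equal to $m-1$ in Theorem 3.2, we obtain the following.

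**Theorem 4.1.** *Theorems* 3.1 *and* 3.3 *hold for dual converters and for optimal converters. In Theorem* 3.1 *the memory assumption and the calls then concern LPs with at most $N+1$ rows and at most $3N$ columns.*

*Moreover, let $p\ge m\ge2$, $D\ge2$ and $t\ge1$. If such a converter has memory at most $s$ and works in $t$ rounds with width $p$ and degree $D$ on all LPs with at most $m$ rows and at most $3m$ columns, then $(s+1)\,t\log(pD)=\Omega(m)$.*

## 5. Discussion

Basis identification produces an answer of a standard form, and one might hope that a suitable tie-breaking rule would also make it produce a standard answer. Theorem 3.1 shows that any rule achieving this for all LPs has the power of a general solver, once the table is given or the cost is spread over a batch. Randomization does not avoid the conclusion, since a fixed output distribution has memory zero. For the parallel bounds it is not even enough to tolerate $2^{m^{1-\varepsilon}}$ different answers.

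The results have four limits.

First, they give no lower bound for ordinary basis identification, which may have memory of order $m\log n$.

Second, the certificates (5) are strict, but after normalization they lie extremely close to the boundary. The results do not cover a converter whose input is promised to be close to a prescribed center. For software this suggests that reproducibility should be sought in the method that finds the first certificate.

Third, the table in Theorem 3.1a is shown to exist, but we do not construct it efficiently. Theorems 3.1b, 3.2 and 3.3b do not use it.

Fourth, we have no matching upper bound for the trade-off in Theorem 3.2.

## 6. Conclusion

A Farkas certificate makes it easy to find some basis certificate, but gives essentially no worst-case help in finding a start-independent one. With a fixed table, a constant expected number of start-independent conversions solves a general feasible system of inequalities.

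Reducing the dependence on the start to $m^{1-\varepsilon}$ bits already rules out polylogarithmic parallel time with polynomial resources. This holds unconditionally for arithmetic machines without bit operations, and for Boolean circuits unless $\mathrm P\subseteq\mathrm{NC/poly}$. The same conclusions apply to certificates of dual infeasibility and to optimal solutions.
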